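# Bayesian optimization with an ensemble of Gaussian processes: regret governed by the dimension of the kernel dictionary

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the kernel of a Gaussian process (GP) surrogate is unknown, Bayesian optimization (BO) can use an ensemble built from a dictionary of $M$ candidate kernels. Existing regret bounds for general dictionaries grow at least as $\sqrt{MT}$ over $T$ evaluations, so they are vacuous when $M\ge T$. This paper shows that $M$ can be replaced by the dimension $p\le M$ of a linear space that contains, or closely approximates, the kernels. We give an elimination policy with expected regret $\sqrt{T(\gamma_T+p)}$, up to logarithmic factors, where $\gamma_T$ is the maximum information gain of the true kernel alone. The size $M$ enters only through the logarithms. The bound holds for every true kernel in the dictionary and needs no stationarity. Neither of its terms can be improved by more than logarithmic factors in the worst case. Using $K$ parallel workers adds a term nearly linear in $K$. The analysis rests on a property of all centered GPs on finite sets: the location of the maximizer determines every suboptimality gap up to logarithmic factors.

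**Index terms.** Bayesian optimization, Gaussian processes, ensemble learning, kernel selection, Bayesian regret analysis

## 1 Introduction

Tuning a learning algorithm, screening molecules and calibrating a controller all require maximizing a function that is observed only through costly, noisy evaluations. BO chooses these evaluations with the help of a surrogate, usually a GP. If the kernel is known, cumulative regret $\tilde O(\sqrt{T\gamma_T})$ is attainable [6], [7].

The kernel is rarely known. Lu, Polyzos, Li and Giannakis [1] therefore proposed an ensemble (E) of GPs with one member per kernel in a dictionary, and stated a regret bound that is larger by a factor $\sqrt M$. Useful dictionaries are large, because they come from grids of hyperparameters or from combinations of base kernels [15]. For the same reason, their members satisfy many linear relations. This paper shows that a policy can exploit those relations, and pay for the dimension of the dictionary instead of its size.

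### 1.1 Related works

**Ensemble BO and unknown priors.** Adapting the mixture analysis of [4], Theorem 1 of [1] states that Thompson sampling with the EGP prior (EGP-TS) has Bayesian regret $O(\sqrt{MT^{1+c}\log T})$ when every kernel has information gain of order $T^c$. Sandberg and Haghir Chehreghani identified gaps in that proof [2]. For the same algorithm they proved [3]
$$\tilde O\Big(\sqrt{T\textstyle\sum_m\Gamma^m(w_0^mT)}+M\sqrt T\Big),\tag{1}$$
where $w_0^m$ is the prior weight of kernel $m$, and $\Gamma^m$ is a concave majorant of its information gain. The prior elimination method of Ziomek, Adachi and Osborne [5] has regret $\tilde O(\sqrt{MT\max_m\gamma_T^m})$ with high probability, for each true kernel. These are the closest results to ours.

**Known kernels.** For squared exponential and sufficiently smooth Matérn kernels, high-probability bounds of order $\tilde O(\sqrt T)$ are available [8], [9]. They use the local geometry of those kernels. We allow arbitrary kernels and measure them by information gain.

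**Model selection.** For linear bandits, Kassraie et al. [10] obtain logarithmic dependence on the number of models. Their bound has a $T^{3/4}$ term and assumes a well-conditioned exploration distribution.

**Parallel BO.** The parallel bounds of [1] follow [11], and multiply the leading term by a factor $\sqrt{\rho_K}$ that depends on the number of workers. Takeno and Iwazaki [12] removed such a factor for a single known GP.

**Techniques.** Phased elimination [13] and repeated evaluations [14] are established tools in GP bandits. We also use the halving algorithm [16], the description-length argument of adaptive data analysis [17], volumetric spanners [18] and determinant doubling [19]. Lemma 1 combines log-concavity [20] with a Gaussian shift of the kind used by Molchan [21]. Near-maximizers of GPs are also studied in [22].

### 1.2 Contributions

- **c1)** We give a policy, EGP-Elim, whose expected regret under each true kernel $m$ is $\tilde O(\sqrt{T(\gamma_T^m+p)})$, where $p$ is the dimension of the dictionary (Theorem 1).
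- **c2)** With $K$ workers, the regret increases by an additive $\tilde O(K)$ (Theorem 2).
- **c3)** The true kernel need not belong to the dictionary. At the cost of a factor polynomial in $p$, it can be any kernel in the linear span (Theorem 3).
- **c4)** Standard hard instances show that each term of the bounds in c1) and c2) is needed (Proposition 1).

**Relation with [1].** The problem, the prior and the regularity assumption are those of [1]. The results differ as follows.

- i) The product $M\max_m\gamma_T^m$ becomes the sum $\gamma_T^{m}+p$.
- ii) The guarantee holds for each true kernel, and hence for all prior weights.
- iii) The policy is different, and we claim no new bound for EGP-TS itself. No step of the proof in [1] is used.
- iv) Our bound carries more logarithmic factors. For a few kernels of similar information gain, (1) can be smaller.

**Notation.** The leading $t\times t$ block of a matrix $A$ is $[A]_t$, its operator norm is $\|A\|$, and $\preceq$ is the positive semidefinite order. The letter $C$ denotes universal constants, and $\tilde O$ hides powers of the logarithm $\Lambda$ in (2). All ties are broken by fixed orderings.

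## 2 Preliminaries

We seek $x_*=\arg\max_{x\in\mathcal X}f(x)$, where $\mathcal X$ has $N$ points. Continuous domains are reduced to this case in Section 4. Evaluating $x$ returns $f(x)$ plus independent $\mathcal N(0,\sigma^2)$ noise, with $\sigma>0$ known. The gaps and near-optimal sets are
$$\Delta(z):=f(x_*)-f(z),\qquad \mathcal G(u):=\{z:\Delta(z)\le u\}.$$

### 2.1 The EGP prior

The dictionary consists of kernels $\kappa^1,\dots,\kappa^M$ with $\kappa^m(x,x)\le1$, viewed as $N\times N$ matrices. An index $m_*$ is drawn with probabilities $w_0^m$, and then $f\sim\mathcal{GP}(0,\kappa^{m_*})$. We write $\Pr^m$ and $\mathbb E^m$ for probability and expectation given $m_*=m$.

A *design* is a sequence $S=(x_1,\dots,x_n)$ of inputs, with repetitions allowed. Its prefix of length $t$ is $S_t$. For any $N\times N$ matrix $v$, put $v_S:=(v(x_i,x_j))_{i,j\le n}$. The maximum information gain of kernel $m$ is
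$$\gamma_T^m:=\max_{|S|\le T}\tfrac12\log\det(I+\sigma^{-2}\kappa^m_S).$$

### 2.2 Dimension of a dictionary

Let
$$\Lambda:=\log\big(3MNT(1+\sigma^{-2})\big)>1.\tag{2}$$
The *dimension* $p$ of the dictionary is the least positive integer such that every $\kappa^m$ is within $e^{-3\Lambda}$, entrywise, of a common linear space of dimension at most $p$. Always $p\le M$.

**Example 1 (Compositional dictionaries).** Take all averages of $s$ out of $q$ arbitrary base kernels. Then $M=\binom qs$, whereas $p\le q$ and $\log M\le s\log q$.

**Example 2 (Radial dictionaries).** Take any kernels of the form $\varphi(\|x-x'\|^2)$, where $\varphi(u)=\int_0^\infty e^{-su}\,d\nu(s)$ and $\nu$ has mass at most one. These include the squared exponential, Matérn and rational quadratic kernels of all lengthscales. Each $\varphi$ is analytic and bounded by one on the right half-plane. By Cauchy's estimates, its first $k$ Taylor terms at $3u_0/2$ approximate it on $[u_0,2u_0]$ within $2\cdot3^{-k}$. Piecewise polynomials on dyadic intervals therefore give $p\le C\Lambda(1+\log R)$, where $R$ is the ratio of the largest to the smallest nonzero distance in $\mathcal X$.

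## 3 Ensemble GPs with elimination for BO

Linear relations among kernels are generally lost on passing to posteriors. They survive in the risk of a fixed linear predictor on a fixed design, which is an affine function of the kernel. In BO, however, the design depends on $f$. Our policy keeps this dependence so small that a union bound covers every design it could produce.

### 3.1 Exploration sets

For each $m$ and each $x$ with $\Pr^m(x_*=x)>0$, define the *gap profile*
$$g^m_x(z):=\mathbb E^m[\Delta(z)\mid x_*=x].$$
Let $\mathcal B$ be the family of all sets $\{z:g^m_x(z)\le u\}$ with $u\ge0$. This family is fixed before any evaluation. It contains $\mathcal X$ and has at most $MN^2$ members.

### 3.2 Estimating the function on one set

At *level* $\ell$, each design point is evaluated $4^\ell$ times and the outcomes are averaged. The averages $y_S$ have noise variance $\tau^2:=\sigma^24^{-\ell}$. For a fixed design, $y_S/\tau$ has covariance
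$$\Sigma_S^m:=I+\tau^{-2}\kappa^m_S$$
under model $m$. We compare two models by the *discrepancy*
$$\delta_S(m,m'):=\sum_i\min\{1,\log^2\lambda_i\},$$
where the $\lambda_i$ are the eigenvalues of $(\Sigma_S^{m'})^{-1}\Sigma_S^m$. For a nonempty set $\mathcal C$ of models, the minimax linear prediction risk is
$$U(x\mid S,\mathcal C):=\min_{a}\max_{m\in\mathcal C}\mathbb E^m\big(f(x)-a^\top y_S\big)^2,\tag{3}$$
where the expectation treats $S$ as fixed. Let $a_x$ be the minimizer, which is unique by strict convexity. Neither $\delta_S$ nor $U$ involves observed values. Set $\rho:=85\Lambda^2$.

**Algorithm 1: Estimate$(B,\ell)$.** Start with the empty design $S$ and $\mathcal V=\{1,\dots,M\}$. Repeat the following steps.

1. Let $\hat m\in\mathcal V$ maximize the marginal likelihood of $y_S$, and put $\mathcal V'=\{m\in\mathcal V:\delta_S(m,\hat m)\le\rho\}$. If $|\mathcal V'|\le|\mathcal V|/2$, replace $\mathcal V$ by $\mathcal V'$. This is called a *cut*.
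2. Let $r$ be the first model such that more than half of the $m\in\mathcal V$ satisfy $\delta_S(m,r)\le\rho$. Put $\mathcal C=\{m:\delta_S(m,r)\le36\rho\}$.
3. If $U(x\mid S,\mathcal C)\le\tau^2$ for all $x\in B$, return $\hat f(x)=a_x^\top y_S$ on $B$.
4. Otherwise append to $S$ the first $x\in B$ with $U(x\mid S,\mathcal C)>\tau^2$, and evaluate it $4^\ell$ times.

The model $r$ exists because $\hat m$ qualifies. Observations affect the design only through cuts. Since $\mathcal V$ stays nonempty, there are at most $\log_2M$ cuts.

### 3.3 EGP-Elim

Put $\epsilon_\ell:=4\Lambda(1+\sigma)2^{-\ell}$ and $\ell_{\max}:=\lfloor\log_4T\rfloor$.

**Algorithm 2: EGP-Elim.** Start with $\mathcal A_0=\mathcal X$. For each phase $\ell=0,\dots,\ell_{\max}$, do the following.

1. Choose $B_\ell\in\mathcal B$ with $\mathcal A_\ell\subseteq B_\ell\subseteq\mathcal A_j$, where $j\le\ell$ is as large as possible. The choice $B_\ell=\mathcal X$, $j=0$ is always feasible.
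2. Compute $\hat f_\ell=\mathrm{Estimate}(B_\ell,\ell)$ from fresh evaluations.
3. Set $\mathcal A_{\ell+1}=\{z\in\mathcal A_\ell:\hat f_\ell(z)\ge\max_{\mathcal A_\ell}\hat f_\ell-4\epsilon_\ell\}$.

Spend any remaining budget on a point of $\mathcal A_{\ell_{\max}+1}$. The policy halts as soon as $T$ evaluations have been made.

### 3.4 Parallel EGP-Elim

Suppose the outcome of evaluation $t$ is available by the time evaluation $t+K$ is assigned, on a schedule independent of $f$ and the noise. This covers synchronous batches of size $K$ and asynchronous operation with bounded delay.

Call a cut or the end of a phase a *break*. The inputs that the sequential policy will request before its next break can be computed in advance, by running steps 2–4 of Algorithm 1 with $\mathcal V$ frozen. This plan ends when step 3 returns or when no $r$ exists, and either case forces a break. The parallel policy issues the planned inputs in order, followed by arbitrary inputs if the plan runs out. When the outcomes reveal a break, it discards all evaluations issued after that break and makes a new plan.

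**Remark 1 (Computation).** The gap profiles are Gaussian integrals over polyhedral cones, and (3) is a convex program. We assume both are computed exactly. Our results concern the number of evaluations, and we make no claim about running time.

## 4 Bayesian regret analysis

With $z_t$ denoting the input of evaluation $t$, define
$$\mathcal{BR}^m(T):=\sum_{t=1}^T\mathbb E^m[\Delta(z_t)],\qquad\mathcal{BR}(T):=\sum_mw_0^m\,\mathcal{BR}^m(T).$$
The second quantity is the Bayesian regret studied in [1]. For continuous domains we use the regularity condition of that paper.

**Assumption 1.** *The domain is a compact convex subset of $[0,1]^d$. There are $a,b>0$ such that $\Pr^m(\sup_x|\partial f/\partial x_j|>u)\le ae^{-(u/b)^2}$ for all $m$, $j$ and $u>0$.*

Under Assumption 1, divide $[0,1]^d$ into cubes of side $1/\lceil dabT\rceil$. Let $\mathcal X$ contain one point of the domain from each cube that meets it. Since $\mathbb E^m\sup|\partial f/\partial x_j|\le ab$, restricting to $\mathcal X$ lowers the expected maximum by at most $1/T$. All upper bounds below therefore hold on the continuous domain after adding $1$, with $N\le\lceil dabT\rceil^d$.

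Three lemmas are needed. The first explains why the fixed family $\mathcal B$ suffices.

**Lemma 1 (The maximizer determines the gaps).** *Fix $m$ and write $g=g^m_{x_*}$. For $u\ge e$ and $0<\theta\le1$,*
$$\Pr{}^m\big(\exists z:\Delta(z)>u\,g(z)\big)\le Ne^{-u/e},\qquad \Pr{}^m\big(\exists z:\Delta(z)<\theta\,g(z)\big)\le3\theta\log N.$$

**Lemma 2 (Properties of the discrepancy).** *Fix a level and a design $S$.*

*(a) $\delta_S$ is symmetric, and $\delta_S(m,m'')\le4\delta_S(m,m')+4\delta_S(m',m'')$.*

*(b) Appending one point to $S$ increases $\delta_S(m,m')$ by at most $2$.*

*(c) Under model $m$, the likelihood of $m'$ is at least that of $m$ with probability at most $e^{-\delta_S(m,m')/17}$.*

**Lemma 3 (Length of a design).** *Fix $m_*$, a level $\ell$, a number $\rho'\ge0$ and a design $S=(x_1,\dots,x_n)$ with $n4^\ell\le T$. Suppose that for each $t\le n$ there is a nonempty set $\mathcal C_t$ with*
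$$\max_{m\in\mathcal C_t}\delta_{S_{t-1}}(m,m_*)\le\rho',\qquad U(x_t\mid S_{t-1},\mathcal C_t)>\tau^2.$$
*Then $n\le7\gamma_T^{m_*}+136\,p\Lambda^2(\rho'+2)$.*

**Theorem 1.** *For every dictionary of dimension $p$ and every $m$, EGP-Elim satisfies*
$$\mathcal{BR}^m(T)\le C(1+\sigma)\Lambda^4\sqrt{T\big(\gamma_T^m+p\Lambda^4\big)}.\tag{4}$$
*Consequently, for all prior weights, $\mathcal{BR}(T)$ obeys the same bound with $\bar\gamma_T:=\sum_mw_0^m\gamma_T^m$ in place of $\gamma_T^m$.*

**Proof sketch.** The state of Algorithm 1 can be described with $O(\Lambda^2)$ bits. Fixed-design tail bounds thus hold simultaneously in every reachable state. It follows that $\mathcal C$ always contains the true model, and contains only models close to it. Lemma 3 then limits every phase to $\tilde O(\gamma_T^m+p)$ design points. Lemma 1 shows that enlarging $\mathcal A_\ell$ to a member of $\mathcal B$ raises the gaps by a factor whose expectation is polylogarithmic. Summing over phases gives (4). The details are in Section 6.1.

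The next two theorems treat parallel evaluations and kernels outside the dictionary.

**Theorem 2 (Parallel setting).** *In the setting of Section 3.4, the regret of parallel EGP-Elim under model $m$ is at most the right side of (4) plus $C(K-1)\Lambda^{5/2}$.*

**Theorem 3 (Kernels in the span).** *Let $\mathcal L$ be a linear space of $N\times N$ matrices of dimension $p\ge1$, and put $\Lambda_0=\log(3NT(1+\sigma^{-2}))$. There is a single policy with the following property. For every kernel $\kappa\in\mathcal L$ with diagonal at most one, its expected regret on $f\sim\mathcal{GP}(0,\kappa)$ is at most*
$$C(1+\sigma)(p\Lambda_0)^4\sqrt{T\big(\gamma_T(\kappa)+p^5\Lambda_0^4\big)},$$
*where $\gamma_T(\kappa)$ is the maximum information gain of $\kappa$.*

**Proposition 1 (Lower bounds).** *Let $2\le k\le T/\sigma^2$. On a domain of $k$ points there are*

*(a) a dictionary with $M=p=1$ and $\gamma^1_T\le k$, and*

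*(b) a uniformly weighted dictionary with $p\le M=k$ and $\max_m\gamma^m_T\le\log k$,*

*on each of which every policy has $\mathcal{BR}(T)\ge\sigma\sqrt{kT}/(C\log^{3/2}k)$. There is also a kernel on two points for which every policy using batches of size $K\le T$ has regret at least $K/2$.*

Under the hypotheses of Theorem 1 of [1], our bound reads $\tilde O(\sqrt{T^{1+c}}+\sqrt{pT})$. Its first term has no polynomial dependence on the dictionary. Up to logarithms, our bound is never larger than (1), because $p\le M$ and concavity gives $\Gamma^m(w_0^mT)\ge w_0^m\gamma_T^m$.

The gain can be polynomial in $T$. In Example 1 take $s=4$ and $q\asymp T^{1/4}$. Then $M\asymp T$, so any bound containing $\sqrt{MT}$ is at least linear in $T$. Theorem 1 gives $\tilde O(\sqrt{T\gamma_T^m}+T^{5/8})$.

## 5 Conclusions

For BO with an EGP prior, the cost of not knowing the kernel is an additive $\tilde O(\sqrt{pT})$, where $p$ is the dimension of the dictionary. Parallel evaluation adds $\tilde O(K)$. Two questions remain open. One is whether a posterior sampling rule can attain these bounds. The other is whether the polynomial factor in Theorem 3 can be removed.

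## 6 Proofs

We use $\Pr(|\xi|>u)\le e^{-u^2/2}$ for a standard Gaussian $\xi$. A union bound and integration give
$$\mathbb E^m\|f\|_\infty^2\le2+2\log N\le2\Lambda.\tag{5}$$

### 6.1 Proof of Theorem 1

Fix $m_*$ throughout. The lemmas are proved in Sections 6.1.1–6.1.3.

**Step 1: Few states are reachable.** A *transcript* consists of a level $\ell$, a set $B\in\mathcal B$, a design length $n\le T$, and the list of cuts made so far. Each cut is recorded by the design length at which it occurred and by the model $\hat m$. By induction on $n$, a transcript that can occur in Algorithm 1 determines $S$, $\mathcal V$, $r$, $\mathcal C$ and every $a_x$. The number of such transcripts is at most
$$T\cdot MN^2\cdot2T\cdot(3MT)^{\log_2M}\le e^{4\Lambda^2}.$$

Draw the noise in advance, indexed by the level and the position in the design. Each fixed transcript then defines a vector $y_S$, and $(f,y_S)$ has the fixed-design Gaussian law. Let $\mathcal E$ be the event that all of the following hold.

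- (E1) For every transcript, each $m$ with $\delta_S(m,m_*)>\rho$ has smaller likelihood than $m_*$.
- (E2) For every transcript with $m_*\in\mathcal C$ and every $x\in B$, we have $|f(x)-a_x^\top y_S|\le4\Lambda\sqrt{U(x\mid S,\mathcal C)}$.
- (E3) $\|f\|_\infty\le\sqrt{2\Lambda}$.
- (E4) $\Delta(z)\le3\Lambda\,g^{m_*}_{x_*}(z)$ for all $z$.

By Lemma 2(c), Gaussian tails and Lemma 1, the four failure probabilities are at most
$$e^{4\Lambda^2}Me^{-5\Lambda^2},\qquad e^{4\Lambda^2}Ne^{-8\Lambda^2},\qquad Ne^{-\Lambda},\qquad Ne^{-3\Lambda/e}.$$
Each is at most $1/T$. The regret never exceeds $2T\|f\|_\infty$. By (5) and Cauchy–Schwarz, the complement of $\mathcal E$ contributes at most $4\sqrt{2\Lambda T}$ to its expectation. Steps 2–4 take place on $\mathcal E$.

**Step 2: Algorithm 1 is accurate and short.** Initially $m_*\in\mathcal V$. Whenever this holds, (E1) gives $\delta_S(\hat m,m_*)\le\rho$, so $m_*$ survives any cut. Hence it holds throughout.

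The $\rho$-neighborhoods of $\hat m$ and $r$ each contain more than half of $\mathcal V$, so they intersect. Three applications of Lemma 2(a) give
$$\delta_S(\hat m,r)\le8\rho,\qquad\delta_S(m_*,r)\le36\rho,\qquad\max_{m\in\mathcal C}\delta_S(m,m_*)\le288\rho.$$
In particular $m_*\in\mathcal C$. By (E2), every completed phase has $|\hat f_\ell-f|\le4\Lambda\tau\le\epsilon_\ell$ on $B_\ell$.

Apply Lemma 3 with $\rho'=288\rho$ to the fully evaluated design points of a phase. At most one further point is interrupted by the budget. Phase $\ell$ therefore uses
$$T_\ell\le\min\{T,\bar n4^\ell\}\quad\text{evaluations, where}\quad\bar n:=7\gamma_T^{m_*}+Cp\Lambda^4.\tag{6}$$

**Step 3: The active sets.** We claim that every active set constructed satisfies
$$\mathcal G(4\epsilon_\ell)\subseteq\mathcal A_\ell\subseteq\mathcal G(12\epsilon_\ell).\tag{7}$$
By (E3) all gaps are at most $\epsilon_0$, which proves the case $\ell=0$. Suppose (7) holds at $\ell$, so that $x_*\in\mathcal A_\ell$. If $\Delta(z)\le2\epsilon_\ell$, then $z\in\mathcal A_\ell$ and
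$$\hat f_\ell(z)\ge f(x_*)-3\epsilon_\ell\ge\max_{\mathcal A_\ell}\hat f_\ell-4\epsilon_\ell,$$
so $z$ is retained. If $z$ is retained, then $f(z)\ge\hat f_\ell(x_*)-5\epsilon_\ell\ge f(x_*)-6\epsilon_\ell$. Since $\epsilon_\ell=2\epsilon_{\ell+1}$, this proves (7) at $\ell+1$.

**Step 4: The exploration sets.** Write $g=g^{m_*}_{x_*}$. Let $Z\ge1$ be the least number with $g\le Z\Delta$ on $\mathcal X$. It is almost surely finite by Lemma 1. The set $B':=\{g\le12Z\epsilon_\ell\}$ belongs to $\mathcal B$. By (7) and (E4),
$$\mathcal A_\ell\subseteq B'\subseteq\mathcal G(36\Lambda Z\epsilon_\ell).$$

Suppose first that $9\Lambda Z\le2^\ell$. Let $j$ be the largest integer with $\epsilon_j\ge9\Lambda Z\epsilon_\ell$. Then $0\le j\le\ell$, and $B'\subseteq\mathcal A_j$ by (7). The active sets are nested, so the choice of $B_\ell$ gives
$$B_\ell\subseteq\mathcal A_j\subseteq\mathcal G(12\epsilon_j)\subseteq\mathcal G(216\Lambda Z\epsilon_\ell).$$
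If instead $9\Lambda Z>2^\ell$, every gap is at most $\epsilon_0=2^\ell\epsilon_\ell<9\Lambda Z\epsilon_\ell$. In both cases every gap is also at most $\epsilon_0\le T\epsilon_\ell$. Thus
$$\max_{z\in B_\ell}\Delta(z)\le216\Lambda\min\{Z,T\}\,\epsilon_\ell.\tag{8}$$

**Step 5: Summation.** Splitting into two geometric series, (6) yields $\sum_\ell2^{-\ell}T_\ell\le4\sqrt{T\bar n}$. By (8), the total regret of the phases on $\mathcal E$ is at most
$$C(1+\sigma)\Lambda^2\min\{Z,T\}\sqrt{T\bar n}.$$
Lemma 1 gives $\Pr^{m_*}(Z>u)\le3(\log N)/u$ for $u\ge1$. Hence
$$\mathbb E^{m_*}\min\{Z,T\}\le1+3\log N\log T\le4\Lambda^2.$$
By (7), evaluations after the last phase cost at most $12T\epsilon_{\ell_{\max}+1}\le48\Lambda(1+\sigma)\sqrt T$ on $\mathcal E$. Adding these contributions and the one from Step 1 proves (4). The bound on $\mathcal{BR}(T)$ follows by Jensen's inequality. ∎

#### 6.1.1 Proof of Lemma 1

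Write $f=\Phi\xi$ with $\xi$ a standard Gaussian vector. Fix $x$ with $\pi_x:=\Pr(x_*=x)>0$, and let
$$Q:=\{\xi:(\Phi\xi)(x)\ge(\Phi\xi)(z)\text{ for all }z\}.$$
This is a closed convex cone. Each difference $f(x)-f(z)$ is either almost surely zero or almost surely nonzero. So the events $\{x_*=x\}$ and $\{\xi\in Q\}$ agree up to a null set.

*Upper bound.* Fix $z$ with $g^m_x(z)>0$, since otherwise $\Delta(z)=0$ almost surely on $Q$. Gaussian measure $\mu$ satisfies $\mu(sA+(1-s)A')\ge\mu(A)^s\mu(A')^{1-s}$ for convex sets $A,A'$ and $0<s<1$ [20]. Therefore
$$H(y):=\Pr\big(f(x)-f(z)\ge y\mid\xi\in Q\big)$$
is log-concave on $[0,\infty)$, with $H(0)=1$. Markov's inequality gives $H(e\,g_x^m(z))\le1/e$. Log-concavity then gives $H(u\,g^m_x(z))\le e^{-u/e}$ for $u\ge e$. Sum over $z$ and average over $x$.

*Lower bound.* Let $c:=\mathbb E[\xi\mid\xi\in Q]$, which lies in $Q$. By Jensen's inequality,
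$$e^{\|c\|^2}\le\mathbb E[e^{c^\top\xi}\mid\xi\in Q]\le e^{\|c\|^2/2}/\pi_x,$$
so $\|c\|^2\le2\log(1/\pi_x)$. A change of variables and Jensen's inequality give
$$\Pr(\xi\in Q+\theta c)=\mathbb E\big[\mathbf 1_Q(\xi)\,e^{-\theta c^\top\xi-\theta^2\|c\|^2/2}\big]\ge\pi_xe^{-3\theta\|c\|^2/2}\ge\pi_x\Big(1-3\theta\log\frac1{\pi_x}\Big).$$

We have $Q+\theta c\subseteq Q$. On this smaller set, $x$ also maximizes $f-\theta\Phi c$. Thus, for every $z$,
$$f(x)-f(z)\ge\theta\big((\Phi c)(x)-(\Phi c)(z)\big)=\theta g_x^m(z).$$
The total failure probability is at most $3\theta\sum_x\pi_x\log(1/\pi_x)\le3\theta\log N$. ∎

#### 6.1.2 Proof of Lemma 2

For positive definite $A,A'$, let $\lambda_1(A,A')\ge\lambda_2(A,A')\ge\cdots$ be the eigenvalues of $A'^{-1}A$. They are the Courant–Fischer values of the quotient $u^\top Au/u^\top A'u$. Put
$$\psi(\lambda):=\min\{1,(\max\{0,\log\lambda\})^2\},\qquad\Psi(A,A'):=\sum_i\psi(\lambda_i(A,A')).$$
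The discrepancy between $A$ and $A'$ is $\Psi(A,A')+\Psi(A',A)$, which is symmetric.

(a) Intersecting two subspaces of codimension $i-1$ shows that
$$\lambda_{2i}(A,A'')\le\lambda_{2i-1}(A,A'')\le\lambda_i(A,A')\,\lambda_i(A',A'').$$
The function $\psi$ is nondecreasing and satisfies $\psi(\lambda\lambda')\le2\psi(\lambda)+2\psi(\lambda')$. Hence $\Psi(A,A'')\le4\Psi(A,A')+4\Psi(A',A'')$. Add the same inequality with $A$ and $A''$ exchanged.

(b) Deleting the last point restricts the quotient to a hyperplane. By interlacing, the $(i+1)$th eigenvalue for the longer design is at most the $i$th for the shorter one. Each of the two $\Psi$ terms therefore grows by at most one.

(c) Apply Markov's inequality to the square root of the likelihood ratio. The probability is at most the Hellinger affinity of the two Gaussians, which equals $\prod_i\cosh(\frac12\log\lambda_i)^{-1/2}$. Finally, $\frac12\log\cosh(u/2)\ge\min\{1,u^2\}/17$. This holds because $\log\cosh(1/2)>0.12$ and $u^{-2}\log\cosh(u/2)$ decreases in $|u|$. ∎

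#### 6.1.3 Proof of Lemma 3

We construct one matrix $W$ of small determinant such that $\Sigma^m_{S_t}\preceq[W]_t$ for all $t$ and all $m\in\mathcal C_t$.

*Whitening.* Write $\Sigma_S^{m_*}=LL^\top$ with $L$ lower triangular, and note that $\|L^{-1}\|\le1$. For a symmetric $N\times N$ matrix $v$, define
$$E(v):=\tau^{-2}L^{-1}v_SL^{-\top}.$$
This map is linear. Since $n\tau^{-2}\le T\sigma^{-2}$,
$$\|E(v)\|\le T\sigma^{-2}\max_{x,x'}|v(x,x')|.\tag{9}$$
Put $v^m:=\kappa^m-\kappa^{m_*}$. Because $L$ is triangular,
$$\Sigma^m_{S_t}=[L]_t\big(I+[E(v^m)]_t\big)[L]_t^\top.\tag{10}$$

Hence the eigenvalues $\lambda$ of $I+[E(v^m)]_t$ are those that define $\delta_{S_t}(m,m_*)$. If $|\log\lambda|\le1$, then $(\lambda-1)^2\le3\log^2\lambda$. In every case, (9) gives $\log(1+(\lambda-1)^2)\le\log(1+4T^2\sigma^{-4})\le2\Lambda$. Together with Lemma 2(b), this shows that
$$\log\det\big(I+([E(v^m)]_t)^2\big)\le3\Lambda\,\delta_{S_t}(m,m_*)\le3\Lambda(\rho'+2)\qquad(m\in\mathcal C_t).\tag{11}$$

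*A spanning list, built backwards in time.* Let $\eta=e^{-3\Lambda}$. By the definition of $p$, there are matrices $\tilde v^m$ in a space of dimension at most $p$ that are within $2\eta$ of $v^m$ entrywise. Regard them as Euclidean vectors. Their norms are at most $4N$.

Start with $A=\eta^2I$ on this space and an empty list. For $t=n,n-1,\dots,1$, go through the models $m\in\mathcal C_t$. Whenever $(\tilde v^m)^\top A^{-1}\tilde v^m>1$, append $(m,t)$ to the list and add $\tilde v^m(\tilde v^m)^\top$ to $A$. Let $(m_i,t_i)_{i\le k}$ be the final list.

No model is appended twice, so $k\le M$. Each addition at least doubles $\det A$. Therefore
$$2^k\le(1+16MN^2\eta^{-2})^p\le e^{9p\Lambda},\qquad\text{so}\qquad k\le13p\Lambda.\tag{12}$$

Fix $t$ and $m\in\mathcal C_t$, and take $A$ as it stands at the end of stage $t$. Put $c_i=(\tilde v^{m_i})^\top A^{-1}\tilde v^m$ for those $i$ with $t_i\ge t$, and put $w=\eta^2A^{-1}\tilde v^m$. Then
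$$\tilde v^m=\sum_{i:\,t_i\ge t}c_i\tilde v^{m_i}+w,\qquad\|c\|_2^2+\eta^{-2}\|w\|_2^2=(\tilde v^m)^\top A^{-1}\tilde v^m\le1.$$
It follows that $v^m=\sum_ic_iv^{m_i}+w'$, where $w'$ is symmetric and its entries are at most $3\eta+2\eta\sqrt k\le5\eta\sqrt M$ in absolute value. By (9) and (2), $\|E(w')\|\le1/4$.

*The envelope.* Let $F_i$ be $E(v^{m_i})$ with all entries outside its leading $t_i\times t_i$ block set to zero. Define
$$G:=\sum_{i\le k}F_i^2,\qquad W:=L\big(\tfrac32I+G\big)L^\top.$$
For $t$, $m$ and $c$ as above, let $F=\sum_{i:\,t_i\ge t}c_iF_i$. Every term has $t_i\ge t$, so the truncation leaves its leading $t\times t$ block unchanged. Thus
$$[E(v^m)]_t=[F]_t+[E(w')]_t.$$
Cauchy–Schwarz gives $\|Fu\|^2\le\sum_i\|F_iu\|^2$ for all $u$, that is, $F^2\preceq G$. Also $F\preceq\frac14I+F^2$. Substituting in (10) yields $\Sigma^m_{S_t}\preceq[W]_t$.

*Determinants.* For $u=(-a^\top,1)^\top\in\mathbb R^t$,
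$$u^\top\Sigma^m_{S_t}u=1+\tau^{-2}\,\mathbb E^m\big(f(x_t)-a^\top y_{S_{t-1}}\big)^2.$$
By the Schur complement formula, with $\det[W]_0:=1$,
$$\frac{\det[W]_t}{\det[W]_{t-1}}=\min_{u:\,u_t=1}u^\top[W]_tu\ge1+\tau^{-2}U(x_t\mid S_{t-1},\mathcal C_t)>2.$$
Hence $\log\det W\ge n\log2$.

For an upper bound, observe that $\frac12\log\det\Sigma_S^{m_*}$ is the information gain of $S$ with each point repeated $4^\ell$ times. It is therefore at most $\gamma_T^{m_*}$. The function $A\mapsto\log\det(I+A)$ is subadditive on positive semidefinite matrices. Since $m_i\in\mathcal C_{t_i}$, (11) and (12) give
$$\log\det W\le2\gamma_T^{m_*}+n\log\tfrac32+\sum_{i\le k}\log\det(I+F_i^2)\le2\gamma_T^{m_*}+n\log\tfrac32+39p\Lambda^2(\rho'+2).$$
Comparing the two bounds and dividing by $\log(4/3)$ proves the lemma. ∎

### 6.2 Proof of Theorem 2

Whether an evaluation is retained depends only on the schedule and on earlier retained outcomes. The retained evaluations therefore have the law of an initial segment of the sequential run. Gaps are nonnegative, so their expected regret is bounded by (4).

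There are at most $(1+\log_2M)(1+\ell_{\max})\le C\Lambda^2$ breaks. A break that follows evaluation $t$ is known when evaluation $t+K$ is assigned, so it causes at most $K-1$ discards. Each discard costs at most $2\|f\|_\infty$. The claim follows from (5). ∎

### 6.3 Proof of Theorem 3

Let $\eta_0=e^{-3\Lambda_0}$. The admissible kernels lie in the unit ball of $\mathcal L$ for the entrywise maximum norm. By a volume argument, they contain an $\eta_0$-net of size at most $(3/\eta_0)^p$. Run EGP-Elim with this net as its dictionary. The dictionary has dimension at most $p$, and $\Lambda\le5p\Lambda_0$.

Let $\kappa'$ be a net element within $\eta_0$ of $\kappa$. For $|S|\le T$ we have $\kappa'_S\preceq\kappa_S+T\eta_0I$. Hence
$$\gamma_T(\kappa')\le\gamma_T(\kappa)+\frac{T^2\eta_0}{2\sigma^2}\le\gamma_T(\kappa)+1.$$

Couple $f=\kappa^{1/2}\xi$ and $f'=\kappa'^{1/2}\xi$, and put $D=\|f-f'\|_\infty$. The Powers–Størmer inequality [23] states that $\|\kappa^{1/2}-\kappa'^{1/2}\|_F^2$ is at most the trace norm of $\kappa-\kappa'$. Thus
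$$\mathbb ED^2\le N^2\eta_0\le T^{-3}(1+\sigma^{-2})^{-1}.$$

Given $(f,f')$, the chain rule for relative entropy and Pinsker's inequality bound the total variation distance between the two runs by $\sqrt TD/(2\sigma)$. The two gap functions differ by at most $2D$. The expected regrets therefore differ by at most
$$\mathbb E\big[2TD+T^{3/2}\sigma^{-1}\|f'\|_\infty D\big]\le2+\sqrt{2\Lambda_0}.$$
Apply Theorem 1 to $\kappa'$. ∎

### 6.4 Proof of Proposition 1

We use the standard change of measure for multi-armed bandits. Fix $h\in\mathbb R^k$ and $v\in\mathbb R$. Let $J$ be uniform on $\{1,\dots,k\}$, and let $f$ equal $h$ except that $f(J)=v$. Let $n_j$ be the expected number of evaluations of $j$ when the objective is $h$. The relative entropy of the run on $h$ with respect to the run with $J=j$ is $n_j(v-h_j)^2/(2\sigma^2)$. Pinsker's inequality, Cauchy–Schwarz and $\sum_jn_j=T$ give, for every $t\le T$,
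$$\Pr(z_t=J)\le\frac1k+\frac1{2\sigma}\Big(\frac T{k^2}\sum_j(v-h_j)^2\Big)^{1/2}.\tag{13}$$
Put $\beta=2+2\log k$ and $s^2=\sigma^2k/(64\beta T)\le1$.

(a) Take $\kappa=s^2I$. Then $\gamma_T\le Ts^2/(2\sigma^2)\le k$. To generate $f$, draw $v$ from the law of its maximum. Then draw $h_1,\dots,h_k$ independently from $\mathcal N(0,s^2)$ conditioned to lie below $v$, and place $v$ at the uniform position $J=x_*$.

Each $v-h_j$ has the law of a suboptimal gap, so $\mathbb E(v-h_j)^2\le4\beta s^2$ by (5). Averaging (13) gives $\Pr(z_t\ne x_*)\ge3/8$. By symmetry, $g_x(z)\ge\mathbb E\max f\ge s/2$ for $z\ne x$. Lemma 1 with $\theta=1/(12\log k)$ shows that, with probability at least $3/4$, every suboptimal gap is at least $s/(24\log k)$. Both events hold with probability at least $1/8$. Hence $\mathbb E\Delta(z_t)\ge s/(192\log k)$.

(b) Take $\kappa^m=s^2e_me_m^\top$, where $e_m$ is the $m$th standard basis vector. Then $\gamma^m_T\le\frac12\log(1+k)\le\log k$. Here $h=0$, $J=m_*$ and $v\sim\mathcal N(0,s^2)$. Given any $v\in[s,2s]$, (13) shows that $z_t\ne J$ with probability at least $3/8$. The event $v\in[s,2s]$ has probability above $1/8$, so $\mathbb E\Delta(z_t)\ge3s/64$.

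Summing over $t$ proves both bounds. For the last statement, take $f=(\xi,-\xi)$ with $\xi$ standard Gaussian. The first batch is chosen independently of $\xi$, so each of its $K$ evaluations has expected regret $\mathbb E|\xi|>1/2$. ∎
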